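# Markov chains from reversible dynamics: a proof by moving one card

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much work does it take to obtain a Markov chain from reversible dynamics? Ebtekar proved that every time-homogeneous Markov chain on a countable state space is the macroscopic part of a deterministic system driven by a shift. His system can be made reversible and measure-preserving when the chain has a strictly positive stationary measure whose values share a common denominator. We give a short, self-contained proof of his full theorem. Its hardest clause follows from a one-line rule on infinite stacks of cards: take the next state off one stack, and put the current state on another. The rule is the same bijection for all chains on a given state space; only the distribution of the cards changes. It also removes both restrictions on the stationary measure.

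## I. Introduction

Ebtekar [1] studies the arrow of time in models with two levels of description. The **macroscopic** state follows a Markov chain. The **microscopic** state also includes a sequence of dice, all rolled in advance. At each step, a deterministic function acts on the macroscopic state and one die, and a shift brings up the next die.

The link between these levels is Theorem 3 of [1], on which that article's derivation of causal structure from reversible dynamics rests. It has three parts:

1. Every such system yields a Markov chain, and measure-preservation yields stationarity.
2. Every time-homogeneous chain on a countable set arises in this way. Given a strictly positive stationary measure whose values share a common denominator, the function can be a measure-preserving bijection.
3. If the transition probabilities are multiples of $1/m$, fair $m$-sided dice suffice. For a doubly stochastic matrix, the function can also be a bijection.

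The difficulty lies in the second part, for which we give a new construction. The other two have brief, known arguments, which we include so that the proof is complete.

### A. Moving One Card

To see the obstacle, take the states $\{0,1\}$, with transition matrix and stationary measure

$$p=\begin{pmatrix}1/2&1/2\\1&0\end{pmatrix},\qquad \pi=(2,\,1).$$

The transition $1\to0$ is certain, and it doubles the weight of the macroscopic state. A measure-preserving bijection must compensate by halving the probability of the die's face. A finite die cannot do this to its least likely possible face. In particular, the second and third parts above cannot always be met by the same system.

An infinite stack of independent fair bits has no such trouble. Placing a specified bit on top halves the probability of any measurable set of stacks, and removing that bit undoes the operation.

This suggests a general rule. Give each state an **outgoing stack** and an **incoming stack** of cards, where each card names a state. From state $s$, take the top outgoing card and go to the state $s'$ that it names. Write $s$ on the card in place of $s'$, and leave it on the incoming stack of $s'$.

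The move is reversible because the card tells us where we came from. It preserves measure if we deal the outgoing cards from the chain and the incoming cards from its time reversal.

### B. Article Outline

Section II compares this argument with earlier ones, and Section III fixes notation. Section IV states and proves the theorem. Section V carries it over to cellular automata, and Section VI concludes.

## II. Related Works

### A. Literature on Reversible Presentations

The proof in [1] splits each state into pieces of equal weight, producing a doubly stochastic matrix. It writes that matrix as a mixture of permutations, using Révész's infinite Birkhoff–von Neumann theorem [2]. It then merges the pieces again by affine maps of intervals. For fair dice, it uses Hall's marriage theorem on a possibly infinite graph.

The simplest earlier route we know is an exchange of intervals, written explicitly by Murray and Elliott [3, Eqs. (15)–(18)] for Monte Carlo simulation. Order the states, and let $q$ be the time reversal of $p$. Given a state $s$ and a number $u\in[0,1)$, find the state $s'$ with

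$$\sum_{z<s'}p(s,z)\le u<\sum_{z\le s'}p(s,z),$$

and send $(s,u)$ to

$$\left(s',\ \ \sum_{z<s}q(s',z)+\frac{q(s',s)}{p(s,s')}\Big(u-\sum_{z<s'}p(s,z)\Big)\right).$$

To obtain a measure-preserving bijection, one checks that both families of intervals tile and that the nonempty intervals correspond, and then changes variables.

Our proof shares the use of $q$. However, it needs no ordering, cumulative sums, intervals, or rescaling, and impossible transitions need no separate attention. No probability appears in our map, so bijectivity is settled before any measure is chosen. The interval formula, in contrast, can fail to be bijective when the stationary measure has zeros.

Neal [4] gives a related volume-preserving map. For finite doubly stochastic matrices with a common denominator, he also gives a permutation of state and die [4, §2]. Our fair-die argument is his count, without the explicit indexing. Altaner and Vollmer [5] realize Markov chains geometrically by multibaker maps. Ebtekar and Hutter [6, 7] develop the multibaker approach further; for general matrices, [7] refers back to [1] and [5].

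In operator algebra, such constructions are called dilations. Kümmerer proved that stationary classical chains have measure-preserving dilations, with a coupling that depends on the chain; see the account in [8, Thm. 4.7]. For finite state spaces, Gregoratti [9, Thm. 1] constructs one invertible coupling that serves every chain, but does not require it to preserve a product measure. The card rule has both properties.

### B. Literature on Stacks

Driving a Markov chain by a stack of instructions at each state is an idea of Diaconis and Fulton [10], familiar from Wilson's spanning tree algorithm [11]. Making a step reversible by recording its origin goes back to Bennett [12]. Popping a stack under one distribution and pushing under another is the mechanism of bits-back coding, as implemented by Townsend, Bird, and Barber [13].

Our contribution is to combine these ideas into the map (5) below, which we have not seen elsewhere. The proofs assume no result from the works cited.

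## III. Technical Preliminaries

### A. Notational Conventions

Fix a nonempty countable set $\mathcal S$. Write $\mathbb N=\{1,2,\ldots\}$ and $\mathbb Z_m=\{0,\ldots,m-1\}$. All subsets of a countable set are measurable, and products carry the product $\sigma$-algebra. A bijection is **bimeasurable** if both it and its inverse are measurable. A measurable map $T$ **preserves** a measure $\nu$ if $\nu(T^{-1}E)=\nu(E)$ for all measurable $E$.

A measure $\pi$ on $\mathcal S$ is assumed finite on each state, but its total mass may be infinite. A **stochastic matrix** $p$ has nonnegative entries $p(s,s')$, with each row summing to one. It is **doubly stochastic** if each column also sums to one. We call $\pi$ **stationary** for $p$ if

$$\sum_{s}\pi(s)\,p(s,s')=\pi(s')\qquad\text{for all }s'\in\mathcal S.$$

A matrix or measure is **$m$-sided** if all its values are integer multiples of $1/m$. The **fair $m$-sided die** is $\mathbb Z_m$ with the uniform distribution.

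### B. Stacks

A **stack** is a sequence in $\mathcal S^{\mathbb N}$, whose first term is its top card. A **layout** consists of one stack at each state. Let $\mathcal A:=(\mathcal S^{\mathbb N})^{\mathcal S}$ be the set of layouts.

For $a\in\mathcal A$, let $s'\triangleright_s a$ be the layout obtained by placing the card $s'$ on top of the stack at $s$. For fixed $s$, the map

$$\mathcal S\times\mathcal A\to\mathcal A,\qquad (s',a)\mapsto s'\triangleright_s a \tag{1}$$

only renumbers coordinates, so it is a bimeasurable bijection.

Given a stochastic matrix $p$, let $\Gamma_p$ be the distribution on $\mathcal A$ under which all cards are independent, and those at $s$ have distribution $p(s,\cdot)$. Adding one more independent card of the same kind leaves this description unchanged. That is,

$$\text{the map (1) carries } p(s,\cdot)\times\Gamma_p \text{ to } \Gamma_p. \tag{2}$$

## IV. Markov Chains

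### A. Deterministic Presentations

We use the model of [1].

**Definition 1.** A **dynamics** $(\mathcal R,\mathcal G,\Gamma,T)$ consists of a probability space $(\mathcal R,\mathcal G,\Gamma)$, called the **die**, and a measurable map $T:\mathcal S\times\mathcal R\to\mathcal S\times\mathcal R$.

Given a probability distribution $\mu$ on $\mathcal S$, draw $(C_0,R_0)\in\mathcal S\times\mathcal R^{\mathbb Z}$ from $\mu\times\Gamma^{\mathbb Z}$. At each time $t\ge0$, apply $T$ to the state and the die at index $0$, and then shift the dice:

$$(C_{t+1},\,R_{t+1,-1}):=T(C_t,\,R_{t,0}),\qquad R_{t+1,i}:=R_{t,i+1}\quad(i\ne-1).$$

The dynamics **presents** a stochastic matrix $p$ if, for all $\mu$, all $t\ge0$, and all $c_0,\ldots,c_t\in\mathcal S$,

$$\mathbb P(C_0=c_0,\ldots,C_t=c_t)=\mu(c_0)\prod_{u=0}^{t-1}p(c_u,c_{u+1}). \tag{3}$$

In the notation of [1], this says that $\Phi_{\mathrm{matrix}}(\mu,p)=\Phi_{\mathrm{determ}}(\mu,\mathcal R,\mathcal G,\Gamma,T)$ for every $\mu$.

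**Theorem 1.** *Let $\mathcal S$ be a nonempty countable set.*

**(a)** *Every dynamics presents a unique stochastic matrix $p$. If $T$ preserves $\pi\times\Gamma$, then $\pi$ is stationary for $p$. If $\Gamma$ is $m$-sided, then $p$ is $m$-sided.*

**(b)** *There are a measurable space $(\mathcal R,\mathcal G)$ and a bimeasurable bijection $T$ of $\mathcal S\times\mathcal R$, depending only on $\mathcal S$, such that every stochastic matrix $p$ is presented by $(\mathcal R,\mathcal G,\Gamma,T)$ for some $\Gamma$. Given any stationary measure $\pi$ for $p$, we can choose $\Gamma$ so that $T$ also preserves $\pi\times\Gamma$.*

**(c)** *Every $m$-sided stochastic matrix $p$ is presented by a dynamics with the fair $m$-sided die. If $p$ is also doubly stochastic, the map $T$ of this dynamics can be chosen bijective.*

Theorem 3 of [1] consists of (a), (c), and a weaker form of (b). There, $T$ may depend on $p$ and $\pi$. It is asserted to be a measure-preserving bijection only when $\pi$ is strictly positive and $m$-sided for some $m$.

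*Proof of (a).* Let $F(s,r)$ be the first component of $T(s,r)$, and set

$$p(s,s'):=\Gamma\{r: F(s,r)=s'\}. \tag{4}$$

This matrix is stochastic, and it is $m$-sided if $\Gamma$ is.

A die is unaltered until after it reaches index $0$, so $R_{u,0}=R_{0,u}$. The event in (3) is therefore the intersection of $\{C_0=c_0\}$ with the events $\{F(c_u,R_{0,u})=c_{u+1}\}$ for $0\le u<t$. These events are independent, which gives (3). Taking $t=1$ and $\mu$ a point mass shows that $p$ is unique.

Finally, if $T$ preserves $\pi\times\Gamma$, then

$$\sum_s\pi(s)\,p(s,s')=(\pi\times\Gamma)\big(T^{-1}(\{s'\}\times\mathcal R)\big)=\pi(s').\qquad\square$$

*Proof of (b).* Let $\mathcal R:=\mathcal A\times\mathcal A$, with its product $\sigma$-algebra $\mathcal G$. A die thus consists of an outgoing layout and an incoming layout. Define

$$\boxed{\,T\big(s,\ \ s'\triangleright_s a,\ \ b\big):=\big(s',\ \ a,\ \ s\triangleright_{s'}b\big).\,} \tag{5}$$

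By (1), the argument and the value, as functions of $(s,s',a,b)$, are both bimeasurable bijections from $\mathcal S\times\mathcal S\times\mathcal R$ onto $\mathcal S\times\mathcal R$. Hence $T$ is a well-defined bimeasurable bijection.

Let $\Gamma:=\Gamma_p\times\Gamma_q$, where $q$ is any stochastic matrix. From state $s$, the next state is the top outgoing card at $s$, whose distribution is $p(s,\cdot)$. By (4), the dynamics presents $p$.

If $\pi$ is stationary for $p$, choose $q$ so that

$$\pi(s)\,p(s,s')=\pi(s')\,q(s',s)\qquad\text{for all }s,s'. \tag{6}$$

This is possible because the left side, summed over $s$, equals $\pi(s')$. When $\pi(s')>0$, divide by it to get the row $q(s',\cdot)$. When $\pi(s')=0$, any probability distribution will serve as that row.

Now fix $s,s'$, and let $(a,b)$ range over a set $B\in\mathcal G$. By (2), the argument and the value in (5) range over sets whose $(\pi\times\Gamma)$-measures are, respectively,

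$$\pi(s)\,p(s,s')\,\Gamma(B)\qquad\text{and}\qquad\pi(s')\,q(s',s)\,\Gamma(B).$$

These agree by (6). Every measurable subset of $\mathcal S\times\mathcal R$ is a countable disjoint union of sets of the second kind, one for each pair $(s,s')$. Therefore $T$ preserves $\pi\times\Gamma$. $\square$

*Proof of (c).* For each $s$, the nonnegative integers $m\,p(s,s')$ sum to $m$. Choose $F(s,\cdot):\mathbb Z_m\to\mathcal S$ taking each value $s'$ exactly that many times. By (4), any $T$ with first component $F$ presents $p$.

If $p$ is doubly stochastic, each fiber $F^{-1}(s')\subset\mathcal S\times\mathbb Z_m$ has $\sum_s m\,p(s,s')=m$ elements. Let $T$ map this fiber bijectively onto $\{s'\}\times\mathbb Z_m$. Then $T$ is a bijection with first component $F$. $\square$

### B. Dual Arrows

The card rule has a time-reversal symmetry like that of the baker's map. Let $\rho(s,a,b):=(s,b,a)$ exchange the outgoing and incoming layouts. Reading (5) from right to left gives

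$$T^{-1}=\rho\circ T\circ\rho.$$

In particular, $T^{-1}$ takes its next state from the incoming layout. With the same die $\Gamma_p\times\Gamma_q$, it therefore presents $q$. When $\pi$ is strictly positive and (6) holds, $q$ is the **dual** matrix of [1].

## V. Stochastic Partitioned Cellular Automata

Ebtekar applies the correspondence in every cell of an automaton. This yields transitions that are homogeneous in spacetime and Markov relative to a causal graph. We include this step for completeness.

Let $\mathcal X$ be a set of **cells**. Let $\mathcal T$ be a finite set of bijections of $\mathcal X$, called **tracks**, that includes the identity. Suppose $\mathcal S=\prod_{\tau\in\mathcal T}\mathcal S_\tau$, and fix a dynamics on $\mathcal S$.

At time $t$, the cell $x$ holds a state $C_{t,x}\in\mathcal S$ and dice $R_{t,x}\in\mathcal R^{\mathbb Z}$. Initially these have distribution $\mu\times\Gamma^{\mathcal X\times\mathbb Z}$, where $\mu$ is any probability measure on $\mathcal S^{\mathcal X}$. From each integer time $t\ge0$, the automaton takes two half-steps. The first translates the tracks and shifts the dice:

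$$C_{t+\frac12,\tau(x),\tau}:=C_{t,x,\tau},\qquad R_{t+\frac12,x,i}:=R_{t,x,i+1}.$$

The second applies $T$ in each cell, leaving the dice at nonzero indices unchanged:

$$(C_{t+1,x},\,R_{t+1,x,0}):=T\big(C_{t+\frac12,x},\,R_{t+\frac12,x,0}\big).$$

The **causal graph** has the edges $(t,x)\to(t+\frac12,\tau(x))$ and $(t+\frac12,x)\to(t+1,x)$, for all integers $t\ge0$, cells $x$, and tracks $\tau$. A state at a half-integer time is a fixed function of its parents. The next result covers the remaining transitions.

**Corollary 1.** *Suppose the dynamics presents $p$. Fix $t\in\mathbb N$ and $x\in\mathcal X$, and let $N$ be the set of vertices that are not proper descendants of $(t-\frac12,x)$. Then, for every $s'\in\mathcal S$, almost surely,*

$$\mathbb P\big(C_{t,x}=s'\mid (C_v)_{v\in N}\big)=p\big(C_{t-\frac12,x},\,s'\big).$$

*Proof.* With $F$ the first component of $T$, we have $C_{t,x}=F(C_{t-\frac12,x},R_{0,x,t})$. No other vertex reads this die, either before or after it is altered.

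The set $N$ omits $(t,x)$ and contains the parents of each of its members. By induction on time, $(C_v)_{v\in N}$ is a measurable function of $C_0$ and the initial dice other than $R_{0,x,t}$. It is therefore independent of $R_{0,x,t}$. Since $(t-\frac12,x)\in N$, the claim follows from (4). $\square$

If $T$ is the map (5), both half-steps are invertible. Thus, once the cells, tracks, and state spaces are fixed, one reversible automaton produces every cellwise transition matrix, through a suitable distribution of its initial dice.

## VI. Conclusions

The reversible, measure-preserving presentation of a countable Markov chain rests on two facts. Adding a card to an infinite stack is a renumbering of coordinates, and a stationary measure supplies a reversed chain satisfying (6). Beyond these, the proof uses only product measures, which the theorem's statement already requires.

The simplicity has a cost: our die is an infinite product, whereas the interval exchange uses one real number and is better suited to numerical simulation. The example of Section I A shows that some infinite die is unavoidable in general. In return, the reversible map is fixed once and for all, and the transition probabilities become part of the initial condition.
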